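# Acceptance of Uniform Crossing-Over Implies Convergence of Seeded Population MCMC

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study population MCMC with Metropolis-corrected uniform crossing-over on strings of $n$ symbols from an alphabet of size $d$. The target is arbitrary, and the population starts from independent samples of it, called seeds. We show that acceptance probabilities alone control how fast the population spreads from the seeds over the whole target. Suppose that, outside a set of target mass $\beta$, every individual is accepted with a random partner with probability at least $\delta$, for at least three quarters of the crossing-over masks. Then, at a fixed recombination rate, a population size and a number of generations polynomial in $n$, $d$, $1/\delta$ and $1/\varepsilon$ suffice: given the seeds, a random individual has a law within expected total variation distance $\beta+\varepsilon$ of the target. If only the acceptance probability averaged over masks is at least $\delta$, the bound becomes $(nd)^{O(\log(1/\delta\varepsilon))}$, and a population of size $(nd)^{\Omega(\log(1/\delta))}$ can be necessary. The mutation step is not assumed to mix.

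## 1 Introduction

Lukka and Kujala [1] showed how to use genetic crossing-over in Markov chain Monte Carlo without bias: one runs a population of states and accepts or rejects the two children of a crossing together. Related samplers appear in [2, 3]. The motivation is a target with exponentially many modes. Local chains started from many points see only the modes near those points, whereas recombination can assemble new ones.

It is proved in [1] that adding crossing-over preserves the ergodicity properties of the underlying chain. The gain itself is supported by simulations and by a heuristic: if the children of probable parents are often probable too, the population should travel quickly between modes. The later bounds that we know of require a special target, such as a product measure or a high-temperature spin system, or a mixing condition on the underlying chain (Section 4).

The heuristic is not obviously correct. For a local Metropolis chain, a high acceptance rate says nothing about convergence. Crossing-over also conserves every gene count, and a target can create further conserved quantities. The population might therefore keep accepting moves inside a tiny part of the target.

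This article proves the heuristic for uniform crossing-over and a population seeded from the target. No structure is assumed beyond a lower bound on acceptance probabilities, which can be estimated from the seeds. If the bound holds for most individuals and three quarters of the masks, polynomially many seeds are enough to generate samples that are nearly independent of them. One consequence is a polynomial-time sampler, using seeds and density evaluations, for every target bounded by a polynomial multiple of a mixture of polynomially many unknown product measures.

The proof has three steps. An entropy argument shows that the population, conditioned on its seeds, soon satisfies approximate detailed balance. Together with the acceptance bound, this forces a small population to spread over a non-negligible fraction of the target, so that many separate small populations would jointly cover it. Finally, a large population in approximate balance is hardly changed by being split into small ones and run further. It must therefore have covered the target already.

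Section 2 describes the algorithm, and Section 3 proves the main result, Theorem 3.5. Section 4 compares it with earlier work. Section 5 gives the sampling consequence and the lower bound.

## 2 The algorithm and its acceptance probabilities

Let $E=\Sigma^n$ with $|\Sigma|=d\ge2$, and let $\pi$ be any probability distribution on $E$, possibly with zeros. A *mask* is a set $S\subseteq\{1,\dots,n\}$. The operator $T_S$ exchanges the genes in $S$:

$$T_S(x,y)=(x',y'),\qquad x'=(y_S,x_{S^c}),\quad y'=(x_S,y_{S^c}).$$

The children are accepted with probability

$$\alpha_S(x,y)=\min\left\{1,\frac{\pi(x')\pi(y')}{\pi(x)\pi(y)}\right\},$$

and we set $\alpha_S(x,y)=0$ if $\pi(x)\pi(y)=0$. Figure 1 gives the algorithm of [1] with uniform masks.

> 0. Fix an even $N$, a recombination rate $0<p_c\le1$, and a mutation kernel that leaves $\pi$ invariant. Draw $N$ seeds independently from $\pi$.
> 1. With probability $p_c$, pair up the population uniformly at random. Each pair draws its own uniform mask $S$ and is replaced by its children with probability $\alpha_S$.
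> 2. Otherwise, apply the mutation kernel to each individual independently.
> 3. This completes one generation. Return to 1.
>
> Figure 1: Seeded population MCMC with uniform crossing-over.

Every generation has the law $\pi^{\otimes N}$, so the question is what happens *for given seeds*. Let $\nu_t(\cdot\mid z)$ be the law of a uniformly chosen individual of generation $t$ when the seeds are $z$. We measure convergence by

$$\operatorname{err}(N,t)=\mathbb E\,d_{TV}\big(\nu_t(\cdot\mid z),\pi\big).$$

This bounds the expected bias of the population average of any $[0,1]$-valued integrand, even one chosen after the seeds are known. At $t=0$ the error is at least $1-N\max_x\pi(x)$.

Write $\mathbb E_S$ for the average over uniform masks. The acceptance probabilities of an individual $x$ are

$$a(x,S)=\sum_y\pi(y)\alpha_S(x,y),\qquad a(x)=\mathbb E_S\,a(x,S).$$

We call $x$ *$(\theta,\delta)$-mobile* if $a(x,S)\ge\delta$ for at least a fraction $\theta$ of the masks. If $a(x)\ge\delta$, then $x$ is $(\delta/2,\delta/2)$-mobile.

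## 3 Proof of convergence

### 3.1 Definitions

Logarithms are natural. Entropy, mutual information and relative entropy are denoted by $H$, $I$ and $D$. The $\ell^1$ norm is $\|\cdot\|$, so that $d_{TV}(\mu,\nu)=\frac12\|\mu-\nu\|$. We use the inequalities of Pinsker, Hoeffding and McDiarmid, and the variational inequality

$$\mathbb E_\rho f\le D(\rho\,\|\,\nu)+\log\mathbb E_\nu e^f. \tag{1}$$

All of these can be found in [19].

Let $Z_t$ be generation $t$ regarded as a multiset. The algorithm commutes with permutations of the population, so $(Z_t)$ is a stationary Markov chain. List generation $t$ in uniformly random order, and let $\mu_t$ be the law of this list given $Z_0$. It is a random exchangeable law. Write $\mu_t^{(L)}$ for its marginal on $L$ individuals, so that $\mu_t^{(1)}=\nu_t(\cdot\mid z)$.

On tuples $\xi$ of at least two individuals, let $T_S$ and $\alpha_S$ act on the first two, and let $Q$ be the kernel of one crossing of that pair. The *imbalance* of a law $\mu$ is

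$$R(\mu)=\mathbb E_S\sum_\xi\big|\mu(\xi)\alpha_S(\xi)-\mu(T_S\xi)\alpha_S(T_S\xi)\big|.$$

By the triangle inequality, $R$ does not increase when individuals outside the pair are summed out, and

$$\|\mu Q-\mu\|\le R(\mu),\qquad |R(\mu)-R(\mu')|\le2\|\mu-\mu'\|. \tag{2}$$

### 3.2 Approximate detailed balance

**Proposition 3.1** *If $L\ge2$ and $N\ge2L$, then for every $t\ge0$,*

$$\mathbb E\,R\big(\mu_t^{(L)}\big)\le6\sqrt{\frac{n\log d}{p_c(t+1)}}.$$

*Proof.* Put $\Pi=\pi^{\otimes N}$ and $D(\mu)=D(\mu\,\|\,\Pi)$. We first show that, for every $\mu$ on the support of $\Pi$,

$$R(\mu)^2\le8\,[D(\mu)-D(\mu Q)]. \tag{3}$$

The tuples $T_S\xi$, as $S$ varies, form a class $\mathcal C$ on which the proposal is uniform. On this class the matrix $\Pi(\xi)Q(\xi,\xi')$ equals $|\mathcal C|^{-1}\min\{\Pi(\xi),\Pi(\xi')\}$ plus a nonnegative diagonal. It is positive semidefinite, since $\min\{a,b\}=\int_0^\infty 1_{s<a}1_{s<b}\,ds$. Thus $0\le Q\le I$ in $L^2(\Pi)$.

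Let $f=\mu/\Pi$. The difference $D(\mu)-D(\mu Q)$ is the relative entropy of $f(\xi)\Pi(\xi)Q(\xi,\xi')$ with respect to $Qf(\xi')\Pi(\xi)Q(\xi,\xi')$. Relative entropy is at least the sum of the squared differences of square roots. Hence, with inner products in $L^2(\Pi)$,

$$D(\mu)-D(\mu Q)\ge2-2\big\langle\sqrt{Qf},Q\sqrt f\big\rangle\ge1-\big\langle Q\sqrt f,Q\sqrt f\big\rangle\ge\big\langle\sqrt f,(I-Q)\sqrt f\big\rangle.$$

With $m_S(\xi)=\min\{\Pi(\xi),\Pi(T_S\xi)\}$, the last expression is

$$\tfrac12\,\mathbb E_S\sum_\xi m_S(\xi)\Big(\sqrt{f(\xi)}-\sqrt{f(T_S\xi)}\Big)^2.$$

On the other hand, $R(\mu)=\mathbb E_S\sum_\xi m_S(\xi)|f(\xi)-f(T_S\xi)|$, and $\sum_\xi m_S(\xi)\big(\sqrt{f(\xi)}+\sqrt{f(T_S\xi)}\big)^2\le4$. The Cauchy–Schwarz inequality gives (3).

Let $Q_j$ cross individuals $2j-1$ and $2j$. Relative entropy is convex, mutation does not increase it, and all pairings are equivalent for the exchangeable law $\mu_t$. Therefore

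$$D(\mu_t)-D(\mu_{t+1})\ge p_c\,[D(\mu_t)-D(\mu_tQ_1\cdots Q_{N/2})].$$

Write the bracket as a telescoping sum and apply (3) to each term. If $2j-2+L\le N$, the marginal of $\mu_tQ_1\cdots Q_{j-1}$ on individuals $2j-1,\dots,2j-2+L$ is $\mu_t^{(L)}$. There are at least $N/4$ such $j$, so

$$R\big(\mu_t^{(L)}\big)^2\le\frac{32}{p_cN}\,[D(\mu_t)-D(\mu_{t+1})]. \tag{4}$$

Finally, $\mathbb E D(\mu_t)=I(Z_0;Z_t)\le Nn\log d$. By stationarity and the Markov property,

$$I(Z_0;Z_t)-I(Z_0;Z_{t+1})=I(Z_1;Z_{t+1}\mid Z_0).$$

This is nonincreasing in $t$ by data processing, so it is at most $Nn\log d/(t+1)$. Take expectations in (4). □

### 3.3 Distributions that split across masks

Let $\nu$ be a distribution on $E$, and write $\nu(x_U)$ for its marginal on the genes in $U$. Fix $K\ge2$. We say that $S$ *splits* $x$ if

$$\nu(x)\le K\,\nu(x_S)\,\nu(x_{S^c}).$$

For $x$ in the support of $\nu$, put

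$$\iota(x,S)=\log\frac{\nu(x)}{\nu(x_S)\nu(x_{S^c})}.$$

In the next two propositions, $A$ is a subset of the support with $\nu(A)\ge b>0$. We look for a product distribution $w$ that overlaps $\nu$ on $A$. Both proofs end with the following consequence of Jensen's inequality, valid for any law $\rho$ on $A$:

$$\sum_{x\in A}\sqrt{\nu(x)w(x)}\ge\exp\Big(-\tfrac12\big[D(\rho\,\|\,\nu)+D(\rho\,\|\,w)\big]\Big). \tag{5}$$

**Proposition 3.2** *If every $x\in A$ is split by at least $2/3$ of the masks, there is a product distribution $w$ with*

$$\sum_{x\in A}\sqrt{\nu(x)w(x)}\ge(b/2K)^{39}.$$

*Proof.* Let $X$ have the law $\mu=\nu(\cdot\mid A)$, and put $k=2\log K+13\log(2/b)$. We first show that

$$I(X_S;X_{S^c})\le k\quad\text{for every }S. \tag{6}$$

For sets of genes $U$ and $V$, define

$$\sigma(U,V)=\log\frac{\nu(x_U)\nu(x_V)}{\nu(x_{U\cup V})\nu(x_{U\cap V})}.$$

Summation gives $\mathbb E_\nu e^{\sigma}\le1$. Since $\mu\le\nu/b$, it follows that $\mathbb E_\mu\sigma_+\le\log(1+\mathbb E_\mu e^\sigma)\le\log(2/b)$.

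If $S$ is the symmetric difference of $U$ and $V$, cancellation of marginals gives

$$\begin{aligned}\iota(x,S)={}&\iota(x,U)+\iota(x,V)+\sigma(U,V)+\sigma(U^c,V^c)\\&+\sigma\big(U\cup V,(U\cap V)^c\big)+\sigma\big(U\cap V,(U\cup V)^c\big).\end{aligned}$$

Fix $S$, take $U$ uniform, and let $V=S\triangle U$. For each $x\in A$, both $U$ and $V$ split $x$ with probability at least $1/3$. Averaging over this event bounds $\iota(x,S)$ by $2\log K$ plus three times the mean, over all $U$, of the sum of the four terms $\sigma_+$. Hence $\mathbb E\,\iota(X,S)\le2\log K+12\log(2/b)$. Now (6) follows from

$$I(X_S;X_{S^c})\le\mathbb E\log\frac{\mu(X)}{\nu(X_S)\nu(X_{S^c})}\le\mathbb E\,\iota(X,S)+\log(1/b).$$

Next fix $S$. Given $X$, draw $Y_1$ from the conditional law of $X_{S^c}$ given $X_S$, and independently draw $Y_2$ from the conditional law of $X_S$ given $X_{S^c}$. For $Y=(Y_1,Y_2)$,

$$I(X;Y)\le I(X;Y_1)+I(X;Y_2)\le2k.$$

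The pair $(X_S,Y_1)$ has the same law as $(X_S,X_{S^c})$, and similarly for $Y_2$. Thus

$$\sum_iH(X_i\mid Y)\le\sum_{i\in S}H(X_i\mid X_{S^c})+\sum_{i\notin S}H(X_i\mid X_S).$$

Now take $S$ uniform. Given $i\in S$, the sets $S^c$ and $S\setminus\{i\}$ have the same law. Also, $\sum_{i\in S}H(X_i\mid X_{S\setminus\{i\}})\le H(X_S)$ by the chain rule. So the right side has mean at most

$$\mathbb E_S[H(X_S)+H(X_{S^c})]\le H(X)+k.$$

Let $\rho$ be the law of $X$ given $(S,Y)$, and let $w$ be the product of its marginals. Then

$$\mathbb E D(\rho\,\|\,\nu)\le2k+\log(1/b)\le3k,$$

$$\mathbb E D(\rho\,\|\,w)=\mathbb E_S\Big[\sum_iH(X_i\mid Y)-H(X)+I(X;Y)\Big]\le3k.$$

For some value of $(S,Y)$, the bound (5) is therefore at least $e^{-3k}\ge(b/2K)^{39}$. □

With fewer splitting masks, the exponent grows by a logarithmic factor.

**Proposition 3.3** *If every $x\in A$ is split by at least a fraction $\theta>0$ of the masks, there is a product distribution $w$ with*

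$$\sum_{x\in A}\sqrt{\nu(x)w(x)}\ge(b\theta/K)^{700\log(nd)}.$$

*Proof.* Put $k=\log(K/b\theta)$, so that $k\ge\log2$. Draw $X$ from $\nu(\cdot\mid A)$, and draw $S$ uniformly among the masks that split $X$. Their joint law $P$ satisfies

$$P(x,S)\le2^{-n}\nu(x)/(b\theta),\qquad P(x,S)\le2^{-n}e^k\,\nu(x_S)\nu(x_{S^c}). \tag{7}$$

The second bound gives $I(X_S;X_{S^c}\mid S)\le k$.

Let $p_i$ be the conditional law, under $\nu$, of gene $i$ given the genes $j<i$. Define $r_i$ and $r_i'$ in the same way, conditioning only on those $j<i$ that lie in $S$ and in $S^c$, respectively. Put $h(p,r)=1-\sum_s\sqrt{p(s)r(s)}$, and recall that $\sqrt h$ is a metric. Let

$$G=\tfrac12\sum_i[h(p_i,r_i)+h(p_i,r_i')].$$

Suppose for a moment that $X\sim\nu$ and that $S$ is an independent uniform mask, and reveal them one gene at a time. Then $e^{-\iota(X,S)/2}$ is a product whose $i$th factor has conditional mean $1-\frac12[h(p_i,r_i)+h(p_i,r_i')]$. Hence $e^{G-\iota/2}$ has mean at most 1. By (7) and Jensen's inequality,

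$$\mathbb E_PG\le\tfrac12\log K+\log(1/b\theta)\le k.$$

Return to the law $P$. Given $(X,S)$, draw $Y$ from the conditional law of $X_{S^c}$ given $(X_S,S)$. Let $v_i$ be $r_i'$ computed from $Y$ in place of $X_{S^c}$. Since $(r_i,v_i)$ has the same law as $(r_i,r_i')$, the triangle inequality gives $\mathbb E\sum_ih(p_i,v_i)\le12k$.

Put $w_i=(1-1/n)v_i+1/(nd)$ and $w=\prod_iw_i$. Then $h(v_i,w_i)\le1/n$, so

$$\mathbb E\sum_ih(p_i,w_i)\le24k+2\le27k.$$

The product $w$ depends only on $(S,Y)$. Let $\rho$ be the law of $X$ given $(S,Y)$. By (7),

$$\mathbb E D(\rho\,\|\,\nu)\le\log(1/b\theta)+I(X;Y\mid S)\le2k.$$

Let $\lambda=1/(1+\log nd)$. For $0\le u\le nd$,

$$u^{1+\lambda}-1-(1+\lambda)(u-1)\le9(\sqrt u-1)^2.$$

For $u\le4$ this follows from $u^\lambda\le1+\lambda(u-1)$, and for $u\ge4$ it follows from $u^\lambda\le e$. Taking $u=p_i/w_i$ and summing against $w_i$ gives

$$\sum_sp_i(s)\big(p_i(s)/w_i(s)\big)^\lambda\le1+18h(p_i,w_i).$$

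Consequently, for fixed $w$,

$$\mathbb E_\nu\exp\Big(\lambda\log(\nu/w)-18\sum_ih(p_i,w_i)\Big)\le1.$$

Applying (1) to $\rho$ and averaging over $(S,Y)$ yields $\mathbb E\,\mathbb E_\rho\log(\nu/w)\le488k/\lambda$. Thus $D(\rho\,\|\,\nu)+D(\rho\,\|\,w)$ has mean at most $4k+488k/\lambda\le1400k\log(nd)$. Apply (5). □

### 3.4 Spreading of a small population

Fix $\theta,\delta,\eta\in(0,1)$, and let $B$ be the set of individuals that are not $(\theta,\delta)$-mobile. Take $K=4/\delta$ and $b=\eta$. If $\theta=3/4$, let $\gamma$ be the bound of Proposition 3.2. Otherwise, let $\gamma$ be the bound of Proposition 3.3 for the fraction $8\theta/9$. Put $M=32e^2/\gamma^4$.

For a population $z$ of size $N_0$, let $\kappa_z$ be the law of a random individual after $N_0$ generations of pure crossing-over, that is, with $p_c=1$.

**Proposition 3.4** *There is an even $N_0=O\big((nd)^2(\eta\theta\delta\gamma^2)^{-2}\big)$ such that, for $z\sim\pi^{\otimes N_0}$,*

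$$\mathbb E\sum_x\big(\kappa_z(x)-M\pi(x)\big)_+\le\pi(B)+3\eta.$$

*Proof.* Take $N_0$ divisible by 4, and let $U^1,\dots,U^{N_0}$ be the final generation in random order. The entropies $H(U^{j+1}\mid Z_0,U^1,\dots,U^j)$ lie in $[0,n\log d]$. By exchangeability, their successive differences are $I(U^{j+1};U^{j+2}\mid Z_0,U^1,\dots,U^j)$. Choose $j<N_0/4$ for which this difference is at most $4n\log d/N_0$.

Let $\nu$ be the law of $U^{j+1}$ given $(Z_0,U^1,\dots,U^j)$. Then $\mathbb E[\nu\mid Z_0]=\kappa_z$ and $\mathbb E\nu=\pi$. By convexity, it suffices to prove the bound with $\nu$ in place of $\kappa_z$.

The conditional law of $(U^{j+1},U^{j+2})$ has mean imbalance $\mathbb E R(\mu_{N_0}^{(j+2)})$. By Pinsker's inequality, its mean $\ell^1$ distance from $\nu\otimes\nu$ is at most $\sqrt{8n\log d/N_0}$. Proposition 3.1 and (2) give

$$\mathbb E R(\nu\otimes\nu)\le12\sqrt{n\log d/N_0}. \tag{8}$$

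We next compare $\nu$ and $\pi$ on a fixed family of tests. Let $\mathcal W$ consist of the functions $w=\prod_iw_i$ in which every $w_i(s)$ is a multiple of $1/(nd)$ in $[0,1]$ and $\sum_sw_i(s)\le1+1/n$. Each has total mass at most $e$. By rounding up, every product distribution lies below a member of $\mathcal W$.

Let $\mathcal T$ contain the functions $y\mapsto\alpha_S(x,y)$, for all $x$ and $S$, and the indicators of the sets

$$G_w=\{x:w(x)\ge M\gamma^2\pi(x)/4\},\qquad w\in\mathcal W.$$

Then $\log(2|\mathcal T|)=O((nd)^2)$. Put $\Delta=\max_{g\in\mathcal T}|\nu(g)-\pi(g)|$. The number $\nu(g)$ is the conditional mean of the average of $g$ over $U^{j+1},\dots,U^{N_0}$. Unconditionally, these individuals are independent samples of $\pi$. The inequalities of Jensen and Hoeffding therefore give

$$\mathbb E\Delta\le\sqrt{\log(2|\mathcal T|)/N_0}. \tag{9}$$

By (8) and (9), we can choose $N_0$ of the stated size so that $\mathbb E R(\nu\otimes\nu)\le\eta\theta\delta/36$ and so that

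$$\Delta<\min\{\delta/2,\ \gamma^2/(8e)\} \tag{10}$$

holds with probability at least $1-\eta$.

Define

$$\phi(x,S)=\sum_y\big|\nu(x)\nu(y)\alpha_S(x,y)-\nu(x')\nu(y')\alpha_S(x',y')\big|.$$

Let $B'$ be the set of $x$ for which $\phi(x,S)>\delta\nu(x)/4$ for more than a fraction $\theta/9$ of the masks. Since $\mathbb E_S\sum_x\phi(x,S)=R(\nu\otimes\nu)$, Markov's inequality gives $\mathbb E\,\nu(B')\le\eta$.

Assume (10). Because $\sum_y\nu(x')\nu(y')=\nu(x_S)\nu(x_{S^c})$, we have

$$\nu(x)\big(a(x,S)-\delta/2\big)\le\nu(x_S)\nu(x_{S^c})+\phi(x,S).$$

Hence every $x\notin B\cup B'$ is split, with $K=4/\delta$, by at least a fraction $8\theta/9$ of the masks. Let

$$A=\{x\notin B\cup B':\nu(x)>M\pi(x)\}.$$

We claim that $\nu(A)<\eta$. Otherwise, Proposition 3.2 or 3.3 gives $w\in\mathcal W$ with $\sum_A\sqrt{\nu w}\ge\gamma$. On $A\setminus G_w$ we have $w<\gamma^2\nu/4$, so that set contributes at most $\gamma/2$. By Cauchy–Schwarz, $\nu(G_w)\ge\gamma^2/(4e)$. But

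$$\pi(G_w)\le\frac{4e}{M\gamma^2}=\frac{\gamma^2}{8e},$$

which contradicts (10).

Thus $\sum_x(\nu(x)-M\pi(x))_+\le\nu(B)+\nu(B')+\eta$ when (10) holds, and the sum is always at most 1. Take expectations. □

### 3.5 Rates of convergence

**Theorem 3.5** *There is an absolute constant $C$ with the following property. Let $\pi$ be any distribution on $\Sigma^n$, let $\delta,\varepsilon\in(0,1/2]$, and define $B$ and $\Lambda$ in either of the following ways.*

1. *$B$ is the set of individuals that are not $(3/4,\delta)$-mobile, and $\Lambda=(nd/(\delta\varepsilon))^C$.*
2. *$B=\{x:a(x)<\delta\}$, and $\Lambda=(nd)^{C\log(1/(\delta\varepsilon))}$.*

*Then, for every $\pi$-invariant mutation kernel, every even $N\ge\Lambda$ and every $t\ge\Lambda/p_c$, the algorithm of Figure 1 satisfies*

$$\operatorname{err}(N,t)\le\pi(B)+\varepsilon.$$

*Proof.* Put $\eta=\varepsilon/5$. Apply Proposition 3.4 with the mobility parameters $(3/4,\delta)$ in case 1 and $(\delta/2,\delta/2)$ in case 2. In both cases its exceptional set is contained in $B$. For $C$ large enough,

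$$\Lambda\ge\max\big\{N_0\lceil M/\eta^2\rceil,\ 3N_0^4\,n\log d/\eta^2\big\}.$$

Write $\mu=\mu_t^{(N_0)}$ and $\mu\kappa=\sum_z\mu(z)\kappa_z$. By (2) and exchangeability, crossing any one pair moves $\mu$ by at most $R(\mu)$ in $\ell^1$. Markov kernels are $\ell^1$ contractions, so a product of $s$ such crossings moves $\mu$ by at most $sR(\mu)$. Once its pairings are fixed, the run that defines $\kappa$ consists of $N_0^2/2$ crossings. Proposition 3.1 therefore gives

$$\mathbb E\,d_{TV}\big(\mu_t^{(1)},\mu\kappa\big)\le\tfrac14N_0^2\,\mathbb E R(\mu)\le\eta. \tag{11}$$

Now take $m=\lfloor N/N_0\rfloor$ disjoint groups $V_1,\dots,V_m$ of $N_0$ individuals from the randomly ordered generation $t$. Put

$$\bar\kappa=\frac1m\sum_l\kappa_{V_l}.$$

Given $Z_0$, each group has the law $\mu$. Thus $\mu\kappa=\mathbb E[\bar\kappa\mid Z_0]$, and by convexity

$$\mathbb E\,d_{TV}(\mu\kappa,\pi)\le\mathbb E\,d_{TV}(\bar\kappa,\pi). \tag{12}$$

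Unconditionally, the groups are independent with the law $\pi^{\otimes N_0}$, and $\mathbb E\kappa_{V_l}=\pi$. Let $\kappa_l'=\min\{\kappa_{V_l},M\pi\}$, and let $\bar\kappa'$ be the average of these measures. By Proposition 3.4, the measure $\pi-\mathbb E\bar\kappa'$ is nonnegative and has mass at most $\pi(B)+3\eta$. Also, $\operatorname{Var}\bar\kappa'(x)\le M\pi(x)^2/m$. Hence

$$\mathbb E\,d_{TV}(\bar\kappa,\pi)\le\mathbb E\sum_x\big(\pi(x)-\bar\kappa'(x)\big)_+\le\pi(B)+3\eta+\sqrt{M/m}\le\pi(B)+4\eta.$$

Combine this with (11) and (12). □

The seeds need not be exact or independent.

**Proposition 3.6** *After increasing $C$, the following holds in both cases of Theorem 3.5. Let $N\ge\Lambda$ be even, and let the seeds have any law $\lambda$ with $D(\lambda\,\|\,\pi^{\otimes N})\le N/\Lambda$. If $T\ge\Lambda/p_c$, the average of $\operatorname{err}(N,t)$ over $0\le t<T$ is at most $\pi(B)+\varepsilon$.*

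*Proof.* We have

$$\mathbb E D(\mu_0\,\|\,\pi^{\otimes N})\le H(\lambda)+D(\lambda\,\|\,\pi^{\otimes N})\le N(n\log d+1).$$

Summing (4) over $t<T$ therefore gives (11) on average over $t$, for a larger $C$. Inequality (12) is unchanged.

The unconditional law of every generation has relative entropy at most $N/\Lambda$ with respect to $\pi^{\otimes N}$. Changing one group $V_l$ changes $d_{TV}(\bar\kappa,\pi)$ by at most $1/m$. By McDiarmid's exponential moment bound and (1), its mean exceeds the stationary mean by at most

$$\sqrt{N/(2m\Lambda)}\le\sqrt{N_0/\Lambda}.$$

Take $\eta=\varepsilon/6$, and take $C$ large enough to make this at most $\eta$. □

Some condition on the start is unavoidable. If $\pi$ is uniform on two constant strings, both are $(1,1/2)$-mobile. Yet crossing-over never changes a population of copies of one of them.

## 4 Relationship with other convergence results

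For product targets every crossing is accepted. Convergence rates in that case were obtained by Rabani, Rabinovich and Sinclair [5] and by Caputo and Parisi [6]. Caputo and Sinclair [7] treated nonlinear recombination for high-temperature Ising models, and exchange dynamics for independent sets are studied in [8]. Jasra, Stephens and Holmes [4] bound the effect of exchange moves under a mixing condition on the kernels. These works allow more general starting points and give much sharper rates for their models. Theorem 3.5 instead applies to any target with the stated acceptance probabilities, however rough or disconnected its support is.

The closest result on seeded chains is due to Koehler, Lee and Vuong [9]. They show that about $k$ seeds suffice for a reversible chain with a spectral gap after its first $k$ eigenvalues, under a warm-start condition. In their method the seeds evolve separately. For a local chain with exponentially many separated modes of comparable weight, exponentially many seeds are then needed. Theorem 3.5 has no spectral hypothesis, and it bounds the number of seeds through acceptance probabilities. Some hypothesis is needed: Risteski and Vuong [10] show that generating fresh samples from given ones is cryptographically hard for certain Ising models.

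Several tools in Section 3 are borrowed.

- Using small entropy production in place of mixing is the idea behind the locally stationary distributions of Liu et al. [12]. The estimate leading to (3) is of the type used by Miclo [13].
- Conditioning on some individuals to decorrelate the others is the pinning method of [14, 15].
- Propositions 3.2 and 3.3 are auxiliary inverse theorems. They belong to the same family as Austin's decompositions into near-product measures [16], the product test of Harrow and Montanaro [17], and the swap-norm theorem of Bhangale, Khot, Liu and Minzer [18].

The contribution here is the convergence theorem, including the passage from the spreading of small populations to convergence of a large one.

## 5 Examples

### 5.1 Targets dominated by a few products

**Corollary 5.1** *Suppose that $\pi\le W(w_1+\dots+w_r)$, where $W\ge1$ and the $w_j$ are product distributions. For $\varepsilon\le1/2$, we have $\operatorname{err}(N,t)\le\varepsilon$ whenever $N$ and $p_ct$ are at least $(ndrW/\varepsilon)^{C'}$. Here $C'$ is an absolute constant.*

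*Proof.* Fix $S$, and let $B_S=\{x:a(x,S)<\delta\}$ have mass $b$. Partition $B_S$ according to which $w_j(x)$ is largest. Some part $A$ has $\pi(A)\ge b/r$, and $\pi\le Wrw$ on $A$ for the corresponding product $w$.

Let $f=\pi1_A/(Wrw)$, with $f=0$ where $w=0$. Then $0\le f\le1$ and $\mathbb E_wf\ge b/(Wr^2)$. Since $w(x)w(y)=w(x')w(y')$,

$$\begin{aligned}\delta b&\ge\sum_{x\in A}\sum_y\min\{\pi(x)\pi(y),\pi(x')\pi(y')\}\\&\ge(Wr)^2\,\mathbb E_{w\otimes w}\big[f(x)f(y)f(x')f(y')\big]\ge(Wr)^2(\mathbb E_wf)^4.\end{aligned}$$

The last step is two applications of Cauchy–Schwarz. Thus $b^3\le\delta W^2r^6$ for every $S$.

Take $\delta=(\varepsilon/8)^3/(W^2r^6)$. By Markov's inequality, the individuals that are not $(3/4,\delta)$-mobile have mass at most $\varepsilon/2$. Apply case 1 of Theorem 3.5 with $\varepsilon/2$. □

The corollary covers any mixture of polynomially many products, conditioned on an arbitrary event of inverse-polynomial probability. The algorithm is told neither the products nor the event. It only evaluates an unnormalized density. Without such evaluations, learning even an unconditioned mixture in polynomial time would settle the open problem of learning decision trees [11].

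A simple instance is the uniform distribution on binary strings of even parity, with $r=1$ and $W=2$. Single-site Metropolis updates never move, so on their own they need exponentially many seeds. With crossing-over, polynomially many suffice.

### 5.2 A target that needs a large population

**Proposition 5.2** *Let $k\ge2$, $n\ge2k$ and $\ell=(d-1)\lfloor n/(2k)\rfloor$. There is a target with $a(x)\ge4^{-k}$ on its whole support such that, for every mutation kernel that changes one gene at a time and for all $t$,*

$$\operatorname{err}(N,t)\ge1-N(4/\ell)^{k/2}.$$

*Proof.* Let $\Sigma=\{0,\dots,d-1\}$, and mark $k$ disjoint blocks of $\lfloor n/(2k)\rfloor$ genes. A block with exactly one nonzero gene encodes one of $\ell$ letters, so the blocks together encode a word of length $k$.

At most $2^k\ell^{k/2}$ words lie within Hamming distance $k/2$ of a given word. A greedy choice therefore gives a code with at least $(\ell/4)^{k/2}$ words and minimum distance greater than $k/2$. Let $\pi$ be uniform on the strings that encode a codeword, with the unmarked genes unrestricted.

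Two parents have at most $2k$ nonzero marked genes. Any mask that avoids these genes is accepted, so $a(x)\ge4^{-k}$.

In an accepted child, each letter comes from one of the parents. The child's word agrees with one parent's word in at least $k/2$ places, and hence equals it. A single-gene mutation cannot change a codeword either. Only the at most $N$ codewords present in the seeds can ever appear. □

For $\delta=4^{-k}$, $k\le\sqrt n$ and large $n$, error $1/2$ thus requires $N\ge(nd)^{\Omega(\log(1/\delta))}$. At fixed accuracy, the population size in case 2 of Theorem 3.5 is optimal up to the constant in the exponent. Taking $\delta$ close to $1/n$ also shows that the condition on masks in case 1 cannot be replaced by a bound on average acceptance.

## 6 Conclusions

For uniform crossing-over in a population seeded from the target, acceptance probabilities are enough to guarantee convergence. If most individuals are accepted with inverse-polynomial probability for three quarters of the masks, polynomial resources suffice. If only average acceptance is bounded below by $\delta$, the worst-case population size at fixed accuracy is $(nd)^{\Theta(\log(1/\delta))}$, in the range of Section 5.2.

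The exponents obtained here are large and have not been optimized. The theorem does not find the initial seeds, and it gives nothing useful when acceptance is exponentially small. Whether a similar statement holds for one-point or cluster crossing-over remains open.
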